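# On the convergence of mean value iterations: With harmonic weights, only real eigenvalues can stop the Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mann's iteration in its original form, where an operator is applied to a weighted average of all its past outputs, and ask which operators can be handled by some choice of weights. The answer comes from one parameter-free choice: weights inversely proportional to age. For a linear operator, this iteration converges if and only if no real eigenvalue exceeds $1$ and the eigenvalue $1$, if present, is semi-simple. In every other case, no weights work. Our main result is that the spectral test can be applied pointwise to nonlinear operators. For every $C^1$ self-map of a compact convex set whose Jacobians have no eigenvalue in $[1,\infty)$, the iteration converges globally, with error $O(k^{-\beta})$ for all $\beta<1$. No contractivity, monotonicity or common Lyapunov function is assumed. We apply the results to consensus with antagonistic links and to projected pseudo-gradient play in monotone and non-monotone games.

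## I. Introduction

Averaging is the simplest way to repair a fixed-point iteration. It needs no derivatives, it respects convex constraints, and in a network each agent can perform it on its own data. Its most familiar form is
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k).\tag{1}$$
Belgioioso, Fabiani, Blanchini and Grammatico [1] determined the reach of (1) for linear $T$. With vanishing, non-summable steps, it converges exactly when $T$ is strictly pseudocontractive in some Hilbert norm. Equivalently, the spectrum lies in the half-plane $\mathrm{Re}\,\lambda<1$, apart from a semi-simple eigenvalue $1$. In particular, (1) fails on bilinear zero-sum games.

The recursion (1) is a special case of the scheme of Mann [2], which allows a whole triangular matrix of weights. This matrix form is mentioned in passing in [1]. Its convergence theory mainly concerns quasi-nonexpansive operators [3], [4]. For Lipschitz pseudocontractions, (1) can fail [5], while two-stage and anchored schemes succeed [6], [7]. Inexact resolvent methods reach cohypomonotone problems [8]. Each of these convergence results assumes a contractivity or monotonicity inequality in one fixed norm.

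For linear operators, the closest work is by Epperlein and Wirth [9]. They set up stability theory for general Mann weights and compute the stability regions of uniform moving averages, which all lie in the same half-plane. In delayed feedback control, mixing past outputs locally stabilizes any real multiplier below $1$ [10], and weights can be designed for prescribed regions of complex multipliers [11]. Power-law memory is also known to widen linear stability sectors [12].

We ask whether the half-plane of [1] is a limit of averaging itself. Which operators can *some* Mann matrix handle, and can one matrix handle them all?

We show that the half-plane is replaced by the plane slit along $(1,\infty)$, and that Riesz's harmonic means [13] attain the whole region. As a summation method, these means are weaker than every Cesàro method of positive order. Inside a linear Mann iteration, they are as strong as all weights together.

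Our main contribution is that, for these weights and under a compactness assumption, it suffices to test each Jacobian of a nonlinear operator separately (Section III). For the flow $\dot x=T(x)-x$ underlying (1), the corresponding assertions are the Kalman and Markus–Yamabe conjectures, which are false [14], [15]. Our hypothesis is of the kind used in Kellogg's uniqueness theorem [16], and under it a fixed point can be found by path following with derivatives [17]. To our knowledge, no fixed averaging rule was known to find it.

Section IV develops the estimates, Section V proves the main results, and Section VI gives applications.

*Notation:* $C$ is a nonempty closed convex subset of a real Banach space, and $\mathrm{fix}(T)$ is the set of fixed points of $T:C\to C$. The Jacobian is $DT$, the planar rotation by $\theta$ is $R(\theta)$, and $H_k:=\sum_{j=1}^k1/j$. For $\beta\in(0,1)$,
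$$c_\beta:=\frac{\pi}{\sin\pi\beta}=\int_0^\infty\frac{q^{\beta-1}}{1+q}\,dq=\int_0^1s^{\beta-1}(1-s)^{-\beta}ds\ \ge\ \frac1\beta .$$

## II. Mathematical definitions

### A. Mean value iterations

A *Mann matrix* is an array $w_{k,j}\ge0$, $0\le j<k$, with $\sum_jw_{k,j}=1$ for each $k\ge1$ and $\lim_kw_{k,j}=0$ for each $j$. From $y_0\in C$, it generates
$$x_k=\sum_{j=0}^{k-1}w_{k,j}\,y_j,\qquad y_k=T(x_k),\qquad k\ge1.\tag{2}$$
For non-summable steps in $(0,1]$, the recursion (1) is the case $w_{k+1,k}=\alpha_k$ and $w_{k+1,j}=(1-\alpha_k)w_{k,j}$ for $j<k$. The *harmonic Mann iteration* is
$$x_k=\frac1{H_k}\sum_{j=1}^{k}\frac{y_{k-j}}{j},\qquad y_k=T(x_k).\tag{3}$$

**Definition 1 (Convergence).** The iteration (2) is *convergent* for $T$ if, for every $y_0\in C$, the sequence $x_k$ tends to a point of $\mathrm{fix}(T)$. □

### B. Operator-theoretic definitions

For $\bar t\in(0,1]$, $K\in(0,\infty)$ and $\delta\in(0,\infty]$, consider the inequality
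$$\|T(x)-T(x')\|\le K\,\big\|x-x'-t\,(T(x)-T(x'))\big\|,\tag{4}$$
required for all $t\in[0,\bar t\,]$ and all $x,x'\in C$ with $\|x-x'\|\le\delta$.

**Definition 2 (Non-dilating operator).** The operator $T$ is

- *non-dilating* if, for every $\bar t<1$, (4) holds for some $K$ and $\delta$;
- *strictly non-dilating* if (4) holds with $\bar t=1$ for some $K$ and $\delta$;
- *globally strictly non-dilating*, with constant $K$, if (4) holds with $\bar t=1$ and $\delta=\infty$. □

If $T(x)-T(x')=\lambda(x-x')$ with $\lambda>1$, the right side of (4) vanishes at $t=1/\lambda$. Thus $T$ may stretch a short segment by a large factor, provided that it also turns it. The case $t=0$ makes $T$ Lipschitz.

Every Lipschitz pseudocontraction is non-dilating, since for such an operator the norm on the right of (4) is at least $(1-t)\|x-x'\|$.

## III. Main results: The harmonic Mann iteration

We begin with the exact reach of averaging on linear operators.

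**Theorem 1 (Linear operators).** For $A\in\mathbb R^{n\times n}$ and $T(x)=Ax$ on $\mathbb R^n$, the three properties below are equivalent:

(i) $A$ has no eigenvalue in $(1,\infty)$, and the eigenvalue $1$, if present, is semi-simple;

(ii) the iteration (2) is convergent for some Mann matrix;

(iii) the iteration (3) is convergent.

The limit in (iii) is the projection of $y_0$ onto $\ker(I-A)$ along the range of $I-A$. □

Sufficiency comes from a nonlinear statement that holds in every Banach space.

**Theorem 2 (Non-dilating operators).** Let $x_k$ be generated by (3).

(a) Suppose that $T$ is globally strictly non-dilating, or that $T$ is strictly non-dilating and $C$ is bounded. Then $T$ has a unique fixed point $\bar x$, and $\|x_k-\bar x\|=O(k^{-\beta})$ for every $\beta\in(0,1)$.

(b) If $T$ is non-dilating and $C$ is bounded, then $\|x_k-T(x_k)\|\to0$. □

The exponent in (a) cannot exceed $1$, because $T\equiv0$ gives $x_k=y_0/(kH_k)$. For smooth operators, the hypotheses can be checked one point at a time.

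**Theorem 3 (Jacobian test).** Let $C\subset\mathbb R^n$ be compact and convex, and let $T$ be $C^1$ near $C$, with $T(C)\subset C$. Let $x_k$ be generated by (3).

(a) If no $DT(x)$, $x\in C$, has an eigenvalue in $[1,\infty)$, then $x_k$ tends to the unique fixed point in $C$, with error $O(k^{-\beta})$ for every $\beta\in(0,1)$.

(b) If no $DT(x)$, $x\in C$, has an eigenvalue in $(1,\infty)$, then $\mathrm{dist}(x_k,\mathrm{fix}(T))\to0$. □

For example, on the disk of radius $2$, let
$$T(x)=\frac{2}{\sigma}R(\pi/4)\,x,\qquad \sigma:=\sqrt{1+\|x\|^2}.$$
The Jacobian has trace $\sqrt2(\sigma^{-1}+\sigma^{-3})$ and determinant $4\sigma^{-4}$. Its eigenvalues are non-real, because $(\sigma+1/\sigma)^2\le36/5<8$. Hence (3) converges to $0$.

In complex notation, a step of (1) multiplies $x_k$ by $1-\alpha_k+\alpha_k\sqrt2(1+\mathrm i)/\sigma$. This factor is nonzero, and it has real part at least $1$ when $\|x_k\|\le1$. So no positive steps make (1) converge from a nonzero point.

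On the whole space, we obtain a necessary and sufficient condition for operators with uncertain, for instance polytopic, Jacobians.

**Theorem 4 (Uncertain Jacobians).** For a compact set $\mathcal P\subset\mathbb R^{n\times n}$, the three properties below are equivalent:

(i) no matrix in $\mathcal P$ has an eigenvalue in $[1,\infty)$;

(ii) for each affine map $x\mapsto Ax+b$ with $A\in\mathcal P$, some Mann matrix makes (2) convergent;

(iii) the iteration (3) is convergent for every $C^1$ map $T:\mathbb R^n\to\mathbb R^n$ whose Jacobians lie in $\mathcal P$. □

When $K$ is known, a time-invariant rule with finite memory converges linearly. It plays the role that the constant step plays in [1].

**Proposition 1 (Finite window).** Let $T$ be globally strictly non-dilating with constant $K$, and let $H_N\ge10K$. For any $y_0,\dots,y_{N-1}\in C$, the iteration
$$x_k=\frac1{H_N}\sum_{j=1}^N\frac{y_{k-j}}j,\qquad y_k=T(x_k),\qquad k\ge N,$$
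satisfies $\|x_k-\bar x\|=O(2^{-k/N})$. □

This window is exponentially long in $K$, and so is the transient in our analysis of (3). No choice of weights avoids an exponential time scale.

**Proposition 2 (Lower bound).** Fix $K>0$, $k\ge1$, and real weights in (2) with unit row sums. There is a linear map on $\mathbb R^2$, globally strictly non-dilating with constant $K$, for which
$$\|x_{k+1}\|\ge\tanh^k(\pi K/4)\,\|y_0\|\ge\big(1-2ke^{-\pi K/2}\big)\|y_0\|.\qquad\square$$

## IV. Operator-theoretic properties of non-dilating maps and harmonic means

We first pass from Jacobians to the inequality (4).

**Lemma 1 (Smooth non-dilating maps).**

(i) Under the hypotheses of Theorem 3(a), $T$ is strictly non-dilating. Under those of Theorem 3(b), it is non-dilating.

(ii) If $\mathcal P$ satisfies Theorem 4(i), every $C^1$ map on $\mathbb R^n$ with Jacobians in $\mathcal P$ is globally strictly non-dilating. □

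*Proof.* In both parts, $T$ is Lipschitz with some constant $\ell>0$.

(i) Take $\bar t=1$ in the first case and any $\bar t<1$ in the second. By compactness, $\|(I-tDT(x))^{-1}\|\le c$ on $C\times[0,\bar t\,]$ for some $c$. Choose $\delta$ so that $DT$ varies by at most $1/(2c)$ between points of $C$ at distance at most $\delta$. For two such points, integration along the segment gives
$$\|x-x'-t(T(x)-T(x'))\|\ge\|x-x'\|/(2c).$$
Thus (4) holds with $K=2c\ell$.

(ii) Now $\|(I-tA)^{-1}\|\le c$ on $\mathcal P\times[0,1]$. Hadamard's theorem [18, 5.3.10] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. So $\mathrm{Id}-tT$ has a global inverse. Its derivative is bounded by $c$, so it is $c$-Lipschitz. This gives (4) with $K=c\ell$. ∎

The next lemma is the key step. It says that harmonic averaging acts on each increment of a sequence almost as multiplication by a *real* number in $[0,1]$. This is why only real eigenvalues matter.

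Fix $\beta\in(0,1)$ and $a\in(0,1]$. For $0\le m<k$, set
$$\phi(m,k):=\left(\frac{k-m}{(m+1)^a(k+1)^a}\right)^{\beta},\qquad M_N:=\max_{0\le m<k\le N}\frac{\|y_k-y_m\|}{\phi(m,k)}.$$
The function $\phi$ increases with $k$ and decreases with $m$.

**Lemma 2 (Increments of harmonic means).** Let $(y_k)$ be any sequence, and let $x_k$ be its harmonic means as in (3). For $1\le m<k\le N$ and $t:=H_{k-m}/H_k$,
$$\|x_k-x_m-t(y_k-y_m)\|\le\frac{3c_\beta}{H_m}\,M_N\,\phi(m,k).\tag{5}$$
If $a=1$, then also
$$\|y_k-x_k\|\le c_\beta M_N(k+1)^{-\beta}.\tag{6}$$
□

*Proof.* Write $h:=k-m$ and
$$Q_k:=H_k(y_k-x_k)=\sum_{j=1}^k\frac{y_k-y_{k-j}}j .$$
Define
$$S_1:=\sum_{j=1}^h\frac{y_k-y_{k-j}}j,\qquad S_2:=\sum_{j=1}^m\frac{h}{j(j+h)}(y_m-y_{m-j}).$$
Inserting $y_m$ in the terms of $Q_k$ with $j>h$ gives
$$Q_k=S_1+(H_k-H_h)(y_k-y_m)+Q_m-S_2 .$$
We divide by $H_k$ and subtract $y_m-x_m=Q_m/H_m$:
$$t(y_k-y_m)-(x_k-x_m)=\frac{S_1-S_2}{H_k}-\Big(1-\frac{H_m}{H_k}\Big)\frac{Q_m}{H_m}.\tag{7}$$

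Let $B:=M_N\phi(m,k)$. For $j\le h$, we have $\|y_k-y_{k-j}\|\le B(j/h)^\beta$. Hence $\|S_1\|\le B/\beta\le c_\beta B$.

For $1\le j\le m$, since $a\le1$,
$$\|y_m-y_{m-j}\|\le B\,q(j)^\beta,\qquad q(s):=\frac{s\,(k+1)}{h\,(m+1-s)}.$$
On $(0,m+1)$, both $q(s)^\beta/s$ and $q(s)^\beta/(s(s+h))$ are constant multiples of products of negative powers of positive affine functions. They are therefore log-convex, hence convex. By the midpoint inequality, their sums over $j=1,\dots,m$ are at most their integrals over $(0,m+1)$.

The function $q$ increases from $0$ to $\infty$ on this interval, and
$$\frac{q}{1+q}=\frac{k+1}{m+1}\cdot\frac{s}{s+h},\qquad\text{so}\qquad\frac{dq}{q(1+q)}=\frac{h\,ds}{s(s+h)}.$$
The two integral formulas for $c_\beta$ now give
$$\|S_2\|\le c_\beta B,\qquad \|Q_m\|\le c_\beta B\Big(\frac{k+1}{h}\Big)^\beta .$$

The sequence $H_j/(j+1)$, $j\ge1$, is nonincreasing, so $1-H_m/H_k\le h/(k+1)$. The last term of (7) thus has norm at most $c_\beta B/H_m$, and (5) follows.

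For $a=1$, the same comparison with an integral gives
$$\|Q_k\|\le M_N(k+1)^{-\beta}\sum_{j=1}^kj^{\beta-1}(k+1-j)^{-\beta}\le c_\beta M_N(k+1)^{-\beta},$$
which implies (6). ∎

We now combine (4) and (5). The factor $1/H_m$ lets us absorb the right side of (5), as one does with Hölder seminorms in Schauder estimates.

**Lemma 3 (A priori bound).** Along (3), $\sup_NM_N<\infty$ in each of these cases:

(i) $T$ is globally strictly non-dilating and $a=1$;

(ii) $C$ is bounded, $T$ is strictly non-dilating and $a=1$;

(iii) $C$ is bounded, $T$ is non-dilating and $a<1/2$.

In cases (ii) and (iii), the bound does not depend on $y_0$. □

*Proof.* (i) Choose $m_0$ with $H_{m_0}\ge6c_\beta K$. By (4) and (5),
$$\|y_k-y_m\|\le\tfrac12M_N\phi(m,k)\qquad\text{for } m_0\le m<k\le N.$$
Pairs with $k\le m_0$ are controlled by $M_{m_0}$. If $m<m_0<k$, we split the increment at $m_0$ and use the monotonicity of $\phi$. Altogether, $M_N\le\frac12M_N+M_{m_0}$, so $M_N\le2M_{m_0}$.

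(ii), (iii) Here (4) applies only to nearby points, so we cut an extremal increment into a bounded number of short ones.

*Step 1: Constants.* Let $D:=\mathrm{diam}\,C$. Take $\bar t=1$ in case (ii) and $\bar t\in(2a,1)$ in case (iii), with $K$ and $\delta$ from (4). Choose an integer $p\ge2$ with $(2/p)^\beta D\le\delta/2$. Then choose $m_0\ge1$ such that
$$\frac{(3c_\beta+1)D}{H_{m_0}}\le\frac\delta2,\qquad 6p\,c_\beta K<H_{m_0}.\tag{8}$$
In case (iii), enlarge $m_0$ so that
$$k>m_0,\quad 1\le h\le(k+1)^{2a}\quad\Longrightarrow\quad H_h\le\bar tH_k,\quad h\le\frac{k+1}2.\tag{9}$$
This is possible because $H_h/H_k\le2a+1/\ln(k+1)$ for such $h$.

We claim that $M_N\le D(m_0+1)^{2\beta}$. Suppose not, let $(m,k)$ attain $M_N$, and put
$$B:=\|y_k-y_m\|=M_N\phi(m,k)\in(0,D].$$
Then
$$(m+2)^{-2\beta}\le\phi(m,m+1)\le\phi(m,k)<(m_0+1)^{-2\beta}.$$
Hence $m\ge m_0$ and $\phi(m,k)<1$. In case (iii), this gives $k-m\le(k+1)^{2a}$, and so $k+1\le2(m+1)$ by (9).

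*Step 2: A chain from $m$ to $k$.* Let $\tau_i:=1/(i+1)$. Partition $[\tau_k,\tau_m]$ into $p$ intervals of equal length, and group the indices $m,\dots,k$ by the interval containing $\tau_i$. The first and last indices of the nonempty groups form an increasing chain from $m$ to $k$ with fewer than $2p$ links. Each link $(i,i')$ satisfies
$$i'=i+1\qquad\text{or}\qquad\tau_i-\tau_{i'}\le(\tau_m-\tau_k)/p.$$
Note that
$$\phi(i,i')^{1/\beta}=(\tau_i-\tau_{i'})\big((i+1)(i'+1)\big)^{1-a}.$$
Since $a=1$ or $k+1\le2(m+1)$, a link of the second kind has $\phi(i,i')\le(2/p)^\beta\phi(m,k)$.

*Step 3: Estimate on a link.* Let $t:=H_{i'-i}/H_{i'}$. Then $t\le\bar t$. This is clear in case (ii), and in case (iii) it follows from $\phi(i,i')<1$ and (9). By (5),
$$\|x_{i'}-x_i-t(y_{i'}-y_i)\|\le3c_\beta B/H_{m_0}.\tag{10}$$
The quantity $t\|y_{i'}-y_i\|$ is at most $D/H_{m_0}$ for a link of the first kind, and at most $(2/p)^\beta D\le\delta/2$ for a link of the second kind. In both cases, (8) and (10) give $\|x_{i'}-x_i\|\le\delta$. Therefore (4) applies, and
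$$\|y_{i'}-y_i\|\le3c_\beta KB/H_{m_0}.$$
Summing over the links yields $B\le6p\,c_\beta KB/H_{m_0}<B$, a contradiction. ∎

## V. Proofs of the main results

### Proof of Theorem 2 (Non-dilating operators)

(a) Fix $\beta$, take $a=1$, and let $M:=\sup_NM_N$, which is finite by Lemma 3. Then $\|y_k-y_m\|\le M(m+1)^{-\beta}$ for all $k>m$. So $y_k$ tends to some $\bar x\in C$, and by (6),
$$\|x_k-\bar x\|\le(1+c_\beta)M(k+1)^{-\beta}.$$
Passing to the limit in $y_k=T(x_k)$ gives $\bar x=T(\bar x)$.

By (4) with $t=1$, two fixed points at distance at most $\delta$ coincide. This proves uniqueness when $\delta=\infty$.

When $C$ is bounded, the convergence is uniform in $y_0$. So $y_0\mapsto\bar x$ is a continuous map from $C$ to $\mathrm{fix}(T)$, and it is the identity on $\mathrm{fix}(T)$. Hence $\mathrm{fix}(T)$ is connected. It is also discrete, so it is a single point.

(b) Fix $\beta$ and $a<1/2$. Let $M:=\sup_NM_N<\infty$, $D:=\mathrm{diam}\,C$ and $h:=\lfloor k^{2a}\rfloor$. For large $k$ and $j\le h$, we have $\phi(k-j,k)\le(2j/h)^\beta$. Splitting the sum $Q_k$ at $h$ gives
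$$\|T(x_k)-x_k\|\le\frac{2^\beta M}{\beta H_k}+D\Big(1-\frac{H_h}{H_k}\Big).$$
The right side tends to $(1-2a)D$. The iterates do not depend on $a$, so we may let $a\uparrow1/2$. ∎

### Proof of Theorem 1 (Linear operators)

(i) ⇒ (iii): By semi-simplicity, $\mathbb R^n=\ker(I-A)\oplus V$, where $V$ is the range of $I-A$. Both subspaces are invariant, and (3) splits accordingly. The component in the kernel is constant.

The restriction $A_V$ has no eigenvalue in $[1,\infty)$. By Lemma 1(ii), it is globally strictly non-dilating. By Theorem 2(a), the component in $V$ tends to $0$.

(iii) ⇒ (ii): The harmonic weights form a Mann matrix.

(ii) ⇒ (i): Suppose that $Av=\lambda v$ with $\lambda>1$ and $v\ne0$, and take $y_0=v$. By induction, $x_k=\xi_kv$ with $\xi_k\ge1$. Hence $\|(A-I)x_k\|\ge(\lambda-1)\|v\|$ for all $k$.

Suppose instead that $Av=v+e$ and $Ae=e\ne0$. From $y_0=v$, all iterates lie in $v+\mathbb Re$, so $(A-I)x_k=e$. In neither case can $x_k$ tend to a fixed point. ∎

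### Proof of Theorem 3 (Jacobian test)

We combine Lemma 1(i) with Theorem 2. In case (b), every cluster point of $(x_k)$ is fixed, and compactness of $C$ gives the assertion. ∎

### Proof of Theorem 4 (Uncertain Jacobians)

Lemma 1(ii) and Theorem 2(a) give (i) ⇒ (iii), and (iii) ⇒ (ii) is immediate.

Assume (ii), and let $A\in\mathcal P$. Theorem 1, with $b=0$, excludes eigenvalues in $(1,\infty)$. If $1$ were an eigenvalue, any $b$ outside the range of $I-A$ would give a map without fixed points. ∎

### Proof of Proposition 1 (Finite window)

Set $v_j:=1/j$ for $j\le N$ and $v_j:=0$ for $j>N$. For $k\ge N$, let
$$V_k:=\max_{1\le j\le N}\|y_k-y_{k-j}\|/\sqrt j .$$
Take $k\ge2N$, $1\le h\le N$ and $m:=k-h$. The computation that led to (7) now gives
$$H_h(y_k-y_m)-H_N(x_k-x_m)=\sum_{j=1}^h\frac{y_k-y_{k-j}}j-\sum_{j=1}^N(v_j-v_{j+h})(y_m-y_{m-j}).$$
The first sum has norm at most $2\sqrt h\,V_k$. The second has norm at most $4\sqrt h\,V_m$, because
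$$\sum_j(v_j-v_{j+h})\sqrt j=\sum_jv_j\Big(\sqrt j-\sqrt{\max\{j-h,0\}}\Big)\le\sum_{j\le h}j^{-1/2}+h\sum_{j>h}j^{-3/2}\le4\sqrt h .$$

We apply (4) with $t=H_h/H_N$ and maximize over $h$:
$$V_k\le\tfrac15V_k+\tfrac25\max_{1\le h\le N}V_{k-h}.$$
Thus $V_k\le\frac12\max_{1\le h\le N}V_{k-h}$, and $V_k=O(2^{-k/N})$. Since $\|y_k-y_{k-1}\|\le V_k$, the sequence $y_k$ converges at this rate. Its moving averages $x_k$ have the same limit and the same rate, and the limit is a fixed point. ∎

### Proof of Proposition 2 (Lower bound)

We use the classical Bernstein–Walsh argument. For $T(x)=Ax$, we have $x_{k+1}=P(A)y_0$, where $P$ is a real polynomial of degree at most $k$ with $P(1)=1$. It depends only on the weights.

Let $\Omega:=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])\le1/K\}$. The function
$$P(1/z)\tanh^k(\pi Kz/4)$$
is holomorphic near $\Omega$, since the singularity at $0$ is removable. Moreover, $|\tanh(\pi Kz/4)|\le1$ on $\Omega$, because $|\mathrm{Im}\,z|\le1/K$ there. Comparing with the value at $1$, the maximum principle gives $z\in\partial\Omega$ with $|P(1/z)|\ge\tanh^k(\pi K/4)$.

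Let $A$ be multiplication by $1/z$ on $\mathbb C\cong\mathbb R^2$. For $t\in[0,1]$,
$$\|d-tAd\|=|z-t|\,\|Ad\|\ge\|Ad\|/K,$$
so (4) holds globally. The second inequality of the statement follows from $\tanh s\ge1-2e^{-2s}$ and Bernoulli's inequality. ∎

## VI. Application to multi-agent systems

In (3), each agent averages only its own past outputs. The communication per step is therefore the same as in (1).

### A. Consensus with antagonistic links

Let $L$ be the Laplacian of a directed graph whose weights may have either sign, so that $L\mathbf 1=0$. Theorem 1, with $A=I-L$, gives the next statement.

**Corollary 1.** If $0$ is a simple eigenvalue of $L$ and $L$ has no negative real eigenvalue, then (3) with $T=I-L$ reaches consensus from every initial state. □

Consider three agents on a ring, each giving weight $\gamma_1$ to its successor and $\gamma_2$ to its predecessor. The spectrum of $L$ consists of $0$ and
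$$\tfrac32(\gamma_1+\gamma_2)\pm\mathrm i\tfrac{\sqrt3}2(\gamma_1-\gamma_2).$$
By [1], the iteration (1) with vanishing steps needs $\gamma_1+\gamma_2>0$ to reach consensus. The harmonic iteration reaches it whenever $\gamma_1\ne\gamma_2$, even if every link is repulsive.

### B. Convex games: Convergence of projected pseudo-gradient play

In the zero-sum game of [1, §VI-B], $T=I-F$ with $F$ skew-symmetric. Theorem 1 shows that (3) converges to a Nash equilibrium, whereas (1) does not.

More generally, let player $i\in\{1,\dots,r\}$ minimize a cost, convex and differentiable in its own variable, over a nonempty closed convex set $C_i\subset\mathbb R^{n_i}$. Suppose that the pseudo-gradient $G$ is $\ell$-Lipschitz on $C=\prod_iC_i$. The Nash equilibria are the fixed points of
$$T(x)=\mathrm{proj}_C(x-G(x)).$$
The map $G$ is a *uniform P-function* [19, §3.5] if, for some $\mu>0$ and all $x,x'\in C$,
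$$\max_i\,\langle x_i-x_i',\,G_i(x)-G_i(x')\rangle\ge\mu\|x-x'\|^2.$$
Here subscripts denote the players' blocks. This property does not imply monotonicity.

**Corollary 2.** If $G$ is a uniform P-function, then (3) converges to the unique Nash equilibrium. If $G$ is monotone and $C$ is compact, the distance from the iterates to the set of equilibria tends to $0$. □

*Proof.* Let $\varepsilon\in[0,1)$ and $t\in[0,1-\varepsilon]$. Write
$$d=x-x',\quad g=G(x)-G(x'),\quad u=T(x)-T(x'),\quad e=d-tu.$$
Firm nonexpansiveness of $\mathrm{proj}_{C_i}$ gives
$$\langle u_i,g_i\rangle\le\langle u_i,d_i-u_i\rangle=\langle u_i,e_i\rangle-(1-t)\|u_i\|^2 .$$
We multiply by $t$, and use $tu_i=d_i-e_i$ and $t(1-t)\ge\varepsilon t^2$:
$$\langle d_i-e_i,g_i\rangle\le\langle d_i-e_i,e_i\rangle-\varepsilon\|d_i-e_i\|^2 .$$
Expanding gives $\langle d_i,g_i+\varepsilon d_i\rangle\le(\ell+3)\|d\|\|e\|$ for every $i$.

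If $G+\varepsilon\,\mathrm{Id}$ is a uniform P-function with constant $\mu$, it follows that
$$\|u\|\le(1+\ell)\|d\|\le\frac{(1+\ell)(\ell+3)}{\mu}\|e\|.$$
This is (4) with $\bar t=1-\varepsilon$ and $\delta=\infty$.

For the first assertion, take $\varepsilon=0$ and apply Theorem 2(a). For the second, every $\varepsilon\in(0,1)$ works with $\mu=\varepsilon/r$, and we apply Theorem 2(b) and compactness. ∎

The players need to know neither $\ell$ nor $\mu$.

## VII. Conclusion and outlook

Strict pseudocontractiveness is the limit of the step-size form of the linear Mann iteration. With general weights, the only linear obstructions are a real eigenvalue above $1$ and a nontrivial Jordan block at $1$. Harmonic weights attain this limit without tuning. For them, a pointwise spectral test also guarantees global convergence on nonlinear operators. The cost is a long memory and a time scale that must be exponential in $K$ in the worst case.

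Two questions remain open. Theorem 3(b) does not decide whether the iterates converge to a single point when there is a continuum of fixed points. The best constant in the exponential time scale lies between $\pi/2$ and $10$, and we have not determined it.
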